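# Exact Oracle Complexity of Constrained Equilibrium Problems with Quadratic Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium problems on closed convex sets of unrestricted dimension are studied under the hypotheses of Antipin's rate theorems: the gradient-restriction is $L$-Lipschitz, the solution is sharp with constant $\gamma$, and monotonicity is not assumed. For quadratic sharpness with $\gamma\le L$, the least worst-case error after $N$ oracle calls is found exactly, for every $N$, in terms of Fibonacci polynomials. The lower bound covers randomized methods that know the feasible set and receive derivatives of all orders. An explicit projection method attains it. For first-order sharpness and initial distance at most $R$, exact solution takes $(2+o(1))LR/\gamma$ calls in the worst case as $LR/\gamma\to\infty$.

**Key words:** Equilibrium problem, sharpness, oracle complexity, lower bound, extragradient method, Fibonacci polynomials

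## 1. Statement of the problem

Let $\Omega\subseteq R^n$ be closed and convex, and let $\Phi(v,w)$ be a differentiable function on $R^n\times R^n$ that is convex in $w$. We ask how fast one can compute a point

$$v^*\in \operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}. \tag{1}$$

Antipin [2] estimated the rate of convergence under two hypotheses. The first is that the gradient-restriction $F(v)=\nabla_w\Phi(v,w)|_{w=v}$ satisfies

$$|F(v)-F(w)|\le L|v-w|\qquad \forall v,w\in R^n. \tag{2}$$

The second is that the solution is sharp:

$$\Phi(w,w)-\Phi(w,v^*)\ge\gamma|w-v^*|^{1+\nu}\qquad\forall w\in\Omega, \tag{3}$$

where $\gamma>0$ and $\nu\in\{0,1\}$. By convexity in $w$, (3) implies

$$\langle F(w),w-v^*\rangle\ge\gamma|w-v^*|^{1+\nu}\qquad\forall w\in\Omega. \tag{4}$$

In particular, the solution is unique. The operator $F$ need not be monotone.

The process analysed in [2] is the extragradient method of Korpelevich [10],

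$$u=\pi_\Omega(v-\alpha F(v)),\qquad v^+=\pi_\Omega(v-\alpha F(u)), \tag{5}$$

where $\pi_\Omega$ is the projection onto $\Omega$. For $\nu=0$, Theorem 3 of [2] asserts finite convergence without bounding the number of steps. For $\nu=1$ and $\alpha<1/(\sqrt2L)$, Theorem 4 of [2] shows that each step multiplies the squared error by at most

$$1-2\alpha\gamma+\frac{4(\alpha\gamma)^2}{1+2\alpha\gamma-2(\alpha L)^2}. \tag{6}$$

We determine how far these statements can be improved by any method.

DEFINITION 1. *The class $\mathcal P_\nu(L,\gamma,R)$ consists of all problems (1), in all dimensions, that satisfy (2) and (3) and come with a starting point $v^0\in\Omega$ such that $|v^0-v^*|\le R$.*

DEFINITION 2. *A method with $N$ calls knows $\Omega$, $v^0$, $L$, $\gamma$, $R$ and $N$, and may use randomness. It chooses points $x^1,\dots,x^N\in R^n$ successively. At $x^k$ it receives the whole function $\Phi(x^k,\cdot)$, together with all existing partial derivatives of $\Phi$ at the points $(x^k,w)$, $w\in R^n$. It then returns a point $x^{N+1}$.*

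Thus projections are free, and one call provides a gradient, a best response or a proximal step. For $\nu=1$ put

$$\mathcal E_N=\inf_{\text{methods}}\ \sup_{\mathcal P_1(L,\gamma,R)}\mathbb E\,|x^{N+1}-v^*|.$$

Let $s=\gamma/L$, and define the Fibonacci polynomials by $f_{-1}=1$, $f_0=0$, $f_{k+1}=sf_k+f_{k-1}$. Our main result, Theorem 3, gives $\mathcal E_N$ for all $N\ge1$ and $0<s\le1$. For $N\ge2$ and $s\le1/2$ it reads

$$\mathcal E_N=\frac{R}{f_N+\sqrt{f_N^2+(-1)^N}}. \tag{7}$$

For every $s\le1$, the best asymptotic progression factor per call is

$$q=\sqrt{1+s^2/4}-s/2. \tag{8}$$

Earlier results fix the order of the complexity but leave its constant open. Lower bounds are obtained from linear problems in [8, 14, 17, 20]. The strongest one known to us that applies to this class is due to Shugart and Altschuler [17]. In the table, the error is written as $\exp(-(c+o(1))sN)$, where first $N\to\infty$ and then $s\to0$.

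| Result | Scope | Exponent |
|---|---|---|
| Estimate (6) with the best $\alpha$ [2] | method (5) | $c=1/(2\sqrt2)\approx0.354$ |
| Kotsalis, Lan and Li [11] | operator extrapolation | $c=1/2$ |
| Lower bound of [17] | Krylov methods, linear strongly monotone $F$ | $c\le4/(3\sqrt3)\approx0.770$ |
| Lower bound of Theorem 3 | all methods, class $\mathcal P_1$ | $c\le1/2$ |

Exact complexities have been found for linear equations [14], smooth convex minimization [4, 5], composite minimization [9] and fixed points of contractions [15]. We know of no earlier exact result for variational inequalities under (2) and (4).

Our hard problems are non-monotone, constrained and of high dimension. We do not determine the exact complexity of the monotone subclass. Section 7 shows that the constraints are essential.

## 2. Chain problems

Fix $N\ge1$, positive numbers $r_0,\dots,r_{N+1}$, a small $\eta>0$ and a large integer $m$. Write

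$$r=(r_1,\dots,r_{N+1}),\qquad \rho_i^2=r_i^2+\dots+r_{N+1}^2 .$$

The feasible set is a product of simplices,

$$\Omega=\Big\{x=(x_{ij})\in R^{(N+1)m}\ \Big|\ x_{ij}\ge0,\ \sum_{j=1}^m x_{ij}=r_i,\ i=1,\dots,N+1\Big\}.$$

In block $i$ we mark an index $\sigma_i\in\{1,\dots,m\}$, which is hidden from the method. Put $t_i=t_i(x)=x_{i\sigma_i}$, $t=(t_1,\dots,t_{N+1})$ and $t_0\equiv r_0$.

Let $v^*$ be the vertex of $\Omega$ with $t=r$, and let $v^0$ be the barycentre of $\Omega$. Then $|v^0-v^*|\le\rho_1$, and $|x|\le\rho_1$ on $\Omega$.

The operator will reveal one marked index per call. Random chains with a flat zone, and the radial cut-off used below, come from [3, 18]. A constraint set is used to obtain an exact chain bound in [9]. The additional device here is a switch that hides the chain without increasing the Lipschitz constant:

$$h_0(a,b)=\min\{b,\ \eta,\ 2\eta-a\}.$$

For any real sequences $(a_i)$ and $(a_i')$,

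$$\sum_{i=1}^{N+1}|h_0(a_{i-1},a_i)-h_0(a'_{i-1},a'_i)|^2\le\sum_{i=0}^{N+1}|a_i-a_i'|^2. \tag{9}$$

To see this, write $h_0(a,b)=\min\{\min(b,\eta),\,2\eta-\max(a,\eta)\}$. The $i$-th term on the left is at most

$$|\min(a_i,\eta)-\min(a_i',\eta)|^2+|\max(a_{i-1},\eta)-\max(a'_{i-1},\eta)|^2.$$

Now sum over $i$ and use the identity

$$|\min(a,\eta)-\min(a',\eta)|+|\max(a,\eta)-\max(a',\eta)|=|a-a'|.$$

We smooth the switch by setting $h(a,b)=\mathbb E\,h_0(a+\xi,b+\xi')$. Here $\xi,\xi'$ are independent and have a common even $C^\infty$ density supported in $[-\eta/2,\eta/2]$. Shift $a_i$ and $a_i'$ in (9) by the same variable $\xi_i$, where the $\xi_i$ are independent copies of $\xi$. Jensen's inequality then shows that $h$ also satisfies (9). Moreover,

$$h(a,b)\le2\eta-a\ \text{ for all }a,b,\qquad h(a,b)=b\ \text{ for }a,b\le\eta/2. \tag{10}$$

Define an operator $H$ by

$$H_{ij}(x)=x_{ij}\quad(j\ne\sigma_i),\qquad H_{i\sigma_i}(x)=h(t_{i-1},t_i).$$

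One may read $H_{ij}$ as the cost of strategy $j$ for population $i$. The marked strategy of a population becomes cheap when the preceding population adopts its own marked strategy.

To handle distant queries, choose a $C^\infty$ function $\chi$ on $[0,\infty)$ with $\chi(\tau)=\tau$ for $\tau\le\rho_1$, $0\le\chi'\le1$ and $\chi\le2\rho_1$. Let $\Pi(x)=\chi(|x|)x/|x|$ and $\Pi(0)=0$. This map is smooth, nonexpansive, and equal to the identity on $\Omega$.

DEFINITION 3. *The chain problem is problem (1) on $\Omega$ with $\Phi(v,w)=\langle F(v),w\rangle$ and $F=H\circ\Pi$.*

For such a function $\Phi$, conditions (3) and (4) coincide. They also imply that $v^*$ solves (1): apply (4) at $v^*+\tau(w-v^*)$, divide by $\tau$ and let $\tau\downarrow0$.

For $x\in\Omega$ put

$$Y=\sum_i\sum_{j\ne\sigma_i}x_{ij}^2,\qquad B(t)=\sum_{i=1}^{N+1}(t_{i-1}-4\eta)(r_i-t_i).$$

The unmarked coordinates of block $i$ are nonnegative and sum to $r_i-t_i$. Together with (9) and (10), this gives the following.

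PROPERTY 1. *The operator $F$ is $C^\infty$ and $1$-Lipschitz on the whole space. For $x\in\Omega$,*

$$\langle F(x),x-v^*\rangle\ge Y+B(t),\qquad |x-v^*|^2=Y+|r-t|^2,\qquad Y\le|r-t|^2. \tag{11}$$

Sharpness can now be checked at finitely many points.

PROPERTY 2. *Let $\omega$ be a convex function on the box $T=\prod_{i=1}^{N+1}[0,r_i]$ with $\omega(r)=0$. Suppose that $\omega(t)<r_{i-1}r_i$ at every vertex $t\ne r$, where $i$ is the index of the first zero coordinate of $t$. Then $B\ge\omega$ on $T$ for all sufficiently small $\eta$.*

*Proof.* The function $B$ is affine in each coordinate. Hence $B-\omega$ is concave in each coordinate, and it suffices to consider the vertices. At $t=r$ both functions vanish. At any other vertex,

$$B(t)\ge r_{i-1}r_i-4\eta\sum_{j\ge1}r_j,$$

and this exceeds $\omega(t)$ when $\eta$ is small. □

LEMMA 1. *Let $0<\zeta<1$ and $m\ge16(N+1)\rho_1^2/(\eta^2\zeta)$. For every method with $N$ calls there is a choice of $\sigma$ such that, on the chain problem,*

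$$|x^{N+1}-v^*|\ge r_{N+1}-\eta/2$$

*with probability at least $1-\zeta$.*

*Proof.* Let $H^{(k)}$ agree with $H$ in blocks $1,\dots,k$ and with the identity map in the other blocks. The operator $F^{(k)}=H^{(k)}\circ\Pi$ depends only on $\sigma_1,\dots,\sigma_k$. By (10), it coincides with $F$ on the open set

$$U_k=\{x:\ |t_i(\Pi x)|<\eta/2\ \text{ for all } i\ge k\}.$$

Choose the $\sigma_i$ independently and uniformly. Consider an auxiliary run in which the $k$-th call is answered using $F^{(k)}$. Its points $x^k$, $1\le k\le N+1$, depend only on the randomness of the method and on $\sigma_1,\dots,\sigma_{k-1}$. Therefore

$$\mathbb E\sum_{i\ge k}t_i(\Pi x^k)^2\le\frac{\mathbb E|\Pi x^k|^2}{m}\le\frac{4\rho_1^2}{m}.$$

By Markov's inequality, with probability at least $1-\zeta$ we have $x^k\in U_k$ for all $k$. On this event every auxiliary answer equals the true answer, so the two runs coincide by induction. Since $\Pi v^*=v^*$ and $x^{N+1}\in U_{N+1}$,

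$$|x^{N+1}-v^*|\ge|\Pi x^{N+1}-v^*|\ge r_{N+1}-\eta/2.$$

The probability bound holds on average over $\sigma$, and hence for at least one $\sigma$. □

## 3. The cost of finite convergence

Finite termination under sharpness has been studied in [1, 2, 13], among other works. Chain problems identify the leading term of its cost on $\mathcal P_0$.

For the upper bound we use the standard estimate for (5). Let $L=1$ and $\ell=|v-u|$. Test the projection defining $u$ at $v^+$, test the projection defining $v^+$ at $v^*$, and add. This yields

$$|v^+-v^*|^2\le|v-v^*|^2-\ell^2-|u-v^+|^2+2\alpha\ell|u-v^+|-2\alpha\langle F(u),u-v^*\rangle.$$

Completing the square, we obtain

$$|v^+-v^*|^2\le|v-v^*|^2-(1-\alpha^2)\ell^2-2\alpha\langle F(u),u-v^*\rangle. \tag{12}$$

THEOREM 1. *Let $K=LR/\gamma$ and $0<\zeta<1$.*

*(a) If $1\le N\le2K-9$, then for every method with $N$ calls there is a problem in $\mathcal P_0(L,\gamma,R)$ on which its error is at least $\gamma/L$ with probability at least $1-\zeta$.*

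*(b) Process (5), with variable steps determined by $L$, $\gamma$ and $R$, finds the exact solution of every problem in $\mathcal P_0(L,\gamma,R)$ within $2K+8\sqrt K+385$ evaluations of $F$.*

*Proof.* Measure lengths in units of $\gamma/L$ and values of $F$ in units of $\gamma$. We may then assume $L=\gamma=1$ and $R=K$.

(a) Take $r_i^2=(N+9-i)/2$ for $0\le i\le N+1$. All $r_i$ are at least $2$. With $j=N+2-i$ we have

$$\rho_i^2=\frac{j(j+15)}4<\frac{(j+7)(j+8)}4=r_{i-1}^2r_i^2 .$$

In particular, $\rho_1\le(N+9)/2\le K$.

Put $D=|r-t|$. Property 2 with $\omega=D$ gives $B\ge D$ for some $\eta\le1/50$. There are two cases.

If $D\ge1/2$, then $Y+B\ge Y+D\ge\sqrt{Y+D^2}$.

If $D<1/2$, then $t_{i-1}-4\eta\ge3/2-4\eta\ge\sqrt2$ for all $i$. Hence $B\ge\sqrt2D\ge\sqrt{Y+D^2}$, because $Y\le D^2$.

By (11), the chain problem belongs to $\mathcal P_0(1,1,K)$. Lemma 1 bounds the error from below by $2-\eta/2\ge1$.

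(b) Write $z=|v-v^*|$. By (4), $\langle F(u),u-v^*\rangle\ge z-\ell$. Substituting this in (12) and maximizing over $\ell$ gives, for $0<\alpha<1$,

$$|v^+-v^*|^2\le z^2-2\alpha z+\frac{\alpha^2}{1-\alpha^2}.$$

Suppose we know that $z\le b$, where $b\ge4$. Choose $\alpha=1-1/(2\sqrt b)$. The last fraction is at most $\sqrt b$, and $z^2-2\alpha z\le b^2-2\alpha b$. Thus

$$|v^+-v^*|^2\le b^2-2b+2\sqrt b\le(b-1+b^{-1/2})^2.$$

Replacing $b$ by $b-1+b^{-1/2}$ reduces $b+4\sqrt b$ by at least $(1-b^{-1/2})(1+2b^{-1/2})\ge1$. Starting from $b=K$, we reach $b<4$ within $K+4\sqrt K$ steps.

From then on take $\alpha=1/2$. Condition (4) and the projection defining $u$ give

$$\tfrac12|u-v^*|\le\tfrac12\langle F(u),u-v^*\rangle\le\tfrac32\ell\,|u-v^*|.$$

If $\ell<1/3$, then $u=v^*$ and we stop. Otherwise (12) reduces the squared error by at least $1/12$. This can happen at most $192$ times, so the last phase uses at most $385$ evaluations. □

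## 4. The extremal chain

We now turn to $\nu=1$. Fix $0<s\le1$ and $N\ge1$, and define

$$\theta=\max\Big\{s,\sqrt{f_{N-1}/f_{N+1}}\Big\},\qquad \Gamma_N(s)=\sqrt{\frac{(\theta f_{N+1}+f_N)(\theta f_N+f_{N-1})}{\theta}}. \tag{13}$$

Then $s\le\theta\le1$, and

$$\Gamma_N(s)=\begin{cases}f_N+\sqrt{f_{N-1}f_{N+1}}, & \text{if } f_{N-1}\ge s^2f_{N+1},\\[2pt] \sqrt{f_{N+1}f_{N+2}/s}, & \text{otherwise.}\end{cases} \tag{14}$$

A single sequence will supply both the hard problem and the optimal method. Put

$$a_{N+1}=1,\qquad a_N=\theta,\qquad a_{k-1}=sa_k+a_{k+1}\quad(k=N,\dots,1).$$

Induction on $k$ shows that

$$a_0=f_{k+1}a_k+f_ka_{k+1},\qquad a_1=f_ka_k+f_{k-1}a_{k+1}\qquad(0\le k\le N). \tag{15}$$

In particular, $\Gamma_N^2=a_0a_1/\theta$.

PROPERTY 3. *For $R>0$ and $0<\zeta<1$ there are positive numbers $r_0,\dots,r_{N+1}$ such that*

$$\rho_1=R,\qquad r_{N+1}>(1-\zeta)R/\Gamma_N(s),\qquad r_{i-1}r_i>s\rho_i^2\quad(1\le i\le N+1).$$

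*Proof.* Let $b_i=a_i$ for $i\le N$, and let $b_{N+1}=\sqrt{\theta/s}\ge a_{N+1}$. Summing the identities $a_{k-1}a_k-a_ka_{k+1}=sa_k^2$ gives

$$b_{i-1}b_i\ge a_{i-1}a_i=s\sum_{j\ge i}b_j^2\qquad(1\le i\le N+1).$$

The case $i=1$ shows that $\sum_{j\ge1}b_j^2=\Gamma_N^2b_{N+1}^2$.

Set $r_i=C\tau^ib_i$ with $0<\tau<1$, and choose $C$ so that $\rho_1=R$. The inequalities become strict, and $r_{N+1}\to R/\Gamma_N$ as $\tau\to1$. □

For $0\le k\le N$ define

$$u_k=\frac{a_k}{a_{k+1}},\qquad P_k=\frac{a_0a_1}{a_ka_{k+1}},\qquad \lambda_k=\frac{f_k}{s}\Big(f_{k+1}u_k-\frac{f_{k-1}}{u_k}\Big),\qquad A_k=P_k+s\lambda_k. \tag{16}$$

Observe that $\lambda_0=0$, $A_0=1$, $u_N=\theta$ and $u_{k-1}=s+1/u_k$.

LEMMA 2. *All $\lambda_k$ are nonnegative. For $1\le k\le N$,*

$$A_k=A_{k-1}+2s\lambda_k,\qquad A_{k-1}=\lambda_k/u_k+\lambda_{k-1}u_{k-1}, \tag{17}$$

*and $A_N-\lambda_Nu_N=\Gamma_N^2$.*

*Proof.* By (15),

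$$P_k=f_kf_{k+1}u_k+f_k^2+f_{k-1}f_{k+1}+f_{k-1}f_k/u_k.$$

Consequently,

$$P_k-s\lambda_k=f_k^2+f_{k-1}f_{k+1}+2f_{k-1}f_k/u_k,$$

$$A_{k-1}=f_{k-1}^2+f_{k-2}f_k+2f_{k-1}f_k(s+1/u_k).$$

The two right-hand sides are equal by the recurrence for $f_k$. This proves the first identity in (17), and also

$$\lambda_k+\lambda_{k-1}=\frac{P_k-P_{k-1}}s=\frac{a_0a_1}{a_{k-1}a_{k+1}}. \tag{18}$$

The second identity follows from

$$\lambda_k/u_k+\lambda_{k-1}u_{k-1}=(\lambda_k+\lambda_{k-1})/u_k+s\lambda_{k-1}=P_{k-1}+s\lambda_{k-1}.$$

Next, $A_N-\lambda_Nu_N=\Gamma_N^2+(s-\theta)\lambda_N$. By (13), we have $\lambda_N\ge0$, and either $\theta=s$ or $\lambda_N=0$. So the last term vanishes.

It remains to check the signs. The map $u\mapsto s+1/u$ is decreasing on $(0,\infty)$ and fixes the point $1/q>1$, with $q$ given by (8). Since $u_N\le1$, we have $u_k>1/q$ when $N-k$ is odd and $u_k<1/q$ when $N-k$ is even.

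For odd $N-k$, the inequalities $u_k>1$ and $f_{k+1}\ge f_{k-1}$ give $\lambda_k\ge0$.

For even $N-k$ and $k\ge2$,

$$u_{k-2}-u_k=\frac{s(1+su_k-u_k^2)}{1+su_k}>0.$$

Thus $u_{k-2}u_k$ decreases as $k$ runs through the indices of this parity. By (18), $\lambda_k-\lambda_{k-2}$ has the sign of $u_{k-2}u_k-1$, so this sign can change only from plus to minus. Hence the smallest $\lambda_k$ of this parity is the first or the last one. The first is $\lambda_0=0$ or $\lambda_1=u_1>0$, and the last is $\lambda_N\ge0$. □

## 5. The best geometric progression

Let $s=\gamma/L$. With the coefficients (16) and $v^{-1}=v^0$, consider the process

$$v^k=\pi_\Omega\Big(v^{k-1}-\frac{\lambda_kF(v^{k-1})+\lambda_{k-1}\big(F(v^{k-1})-F(v^{k-2})\big)}{LA_{k-1}}\Big),\qquad k=1,\dots,N. \tag{19}$$

It evaluates $F$ at the $N$ feasible points $v^0,\dots,v^{N-1}$ and does not use $R$.

Processes of this form go back to Popov [16], Malitsky and Tam [12], and Kotsalis, Lan and Li [11]. The telescoping argument below follows [11, 12]. The coefficients (16) are what make the resulting estimate exact.

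THEOREM 2. *Let $\Omega$ be closed and convex, let $v^0,v^*\in\Omega$, and let (2) and (4) hold with $\nu=1$ and $0<\gamma\le L$. Then process (19) satisfies*

$$|v^N-v^*|\le|v^0-v^*|/\Gamma_N(\gamma/L).$$

*Proof.* Put

$$g_k=F(v^k)/L,\quad e_k=v^k-v^*,\quad d_k=v^k-v^{k-1},\quad \delta_k=g_k-g_{k-1}.$$

Then $|\delta_k|\le|d_k|$ and $\langle g_k,e_k\rangle\ge s|e_k|^2$. The value $g_N$ is used only in the analysis.

Testing the projection (19) at $v^*$ gives

$$\langle A_{k-1}d_k+\lambda_k(g_k-\delta_k)+\lambda_{k-1}\delta_{k-1},\,e_k\rangle\le0.$$

We use $2\langle d_k,e_k\rangle=|e_k|^2-|e_{k-1}|^2+|d_k|^2$, the inequality $\lambda_k\ge0$ and the first identity in (17). The result is

$$\begin{aligned}&A_k|e_k|^2-2\lambda_k\langle\delta_k,e_k\rangle+A_{k-1}|d_k|^2+2\lambda_{k-1}\langle\delta_{k-1},d_k\rangle\\&\qquad\le A_{k-1}|e_{k-1}|^2-2\lambda_{k-1}\langle\delta_{k-1},e_{k-1}\rangle.\end{aligned}$$

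Sum over $k=1,\dots,N$. With $y_k=|d_k|$ for $k\le N$ and $y_{N+1}=|e_N|$, we get

$$\sum_{k=1}^{N+1}A_{k-1}y_k^2-2\sum_{k=1}^N\lambda_ky_ky_{k+1}\le|e_0|^2.$$

By Lemma 2, the left-hand side equals

$$\Gamma_N^2\,y_{N+1}^2+\sum_{k=1}^N\frac{\lambda_k}{u_k}(y_k-u_ky_{k+1})^2.$$

The sum is nonnegative, and the estimate follows. □

THEOREM 3. *Let $0<\gamma\le L$, $R>0$ and $N\ge1$. Then*

$$\mathcal E_N=R/\Gamma_N(\gamma/L).$$

*More precisely, let $0<\zeta<1$. For every method with $N$ calls there is a problem in $\mathcal P_1(L,\gamma,R)$ on which its error is at least $(1-\zeta)R/\Gamma_N(\gamma/L)$ with probability at least $1-\zeta$. In this problem $\Omega$ is a product of simplices, and $\Phi$ is $C^\infty$ and linear in $w$.*

*Proof.* The upper bound is Theorem 2. For the lower bound we may rescale $\Phi$ and assume $L=1$, $\gamma=s$.

Take the chain problem with the numbers $r_i$ of Property 3, and let $\omega(t)=s|r-t|^2$. At a vertex whose first zero coordinate is $i$, we have $\omega\le s\rho_i^2<r_{i-1}r_i$. Property 2 therefore applies. For small $\eta$, (11) and $s\le1$ give

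$$\langle F(x),x-v^*\rangle\ge Y+s|r-t|^2\ge s|x-v^*|^2\qquad\forall x\in\Omega.$$

So the chain problem belongs to $\mathcal P_1(1,s,R)$ for every $m$ and $\sigma$.

Decrease $\eta$ until $r_{N+1}-\eta/2\ge(1-\zeta)R/\Gamma_N$, and apply Lemma 1. This proves the second assertion. Letting $\zeta\to0$ proves the first. □

We can now recover the formulas of Section 1. For $N\ge2$,

$$f_{N+1}=(1+s^2)f_{N-1}+sf_{N-2}\le(2+s^2)f_{N-1}.$$

Hence the first case of (14) holds when $s\le1/2$, and Cassini's identity $f_{N-1}f_{N+1}=f_N^2+(-1)^N$ gives (7). For $\gamma=L$ the $f_k$ are the Fibonacci numbers, and $\mathcal E_N=R/\sqrt{f_{N+1}f_{N+2}}$.

Since $f_k=(q^{-k}-(-q)^k)/(q+q^{-1})$ and $s\le\theta\le1$, formula (13) also yields

$$\lim_{N\to\infty}\mathcal E_N^{1/N}=q=\exp\big(-\operatorname{arsinh}(s/2)\big).$$

Finally we return to process (5). Take $L=1$ and $0<\alpha<1$. From (12), (4) and $|v-v^*|\le\ell+|u-v^*|$ we obtain

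$$|v^+-v^*|^2\le\Big(1-\frac{2\alpha s(1-\alpha^2)}{1-\alpha^2+2\alpha s}\Big)|v-v^*|^2.$$

For small $s$ and $\alpha=1-\sqrt s$, this factor is $1-2s+O(s^{3/2})$. The optimal factor for the squared error over two calls is $q^4=1-2s+O(s^2)$. The best value of (6) is $1-\sqrt2\,s+o(s)$.

Thus, as $s\to0$, the exponent in Antipin's estimate can be multiplied by $\sqrt2$ and by no larger constant. A longer step in (5) already achieves this.

## 6. Potential problems

Problem (1) is called potential in [2] if $F$ is a gradient, say $F=\nabla p$. One might hope that such problems are much easier.

Obstructions to acceleration are known for related non-convex classes [7, 19]. An exact rate is known for unconstrained minimization when the Lipschitz condition is imposed only relative to the solution set [6]. Under (2) and (3), the chain construction bounds the possible gain by an explicit constant.

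THEOREM 4. *Let $L\ge3\gamma>0$, $R>0$ and $N\ge1$. Consider any method with $N$ calls whose queries lie in $\Omega$ and which may also receive the value of $p$. The supremum of its expected error over the potential problems in $\mathcal P_1(L,\gamma,R)$ is at least*

$$R\big/\Gamma_N\big(2\gamma/(L-\gamma)\big).$$

*Proof.* Put $\beta=(L-\gamma)/2$ and $s'=\gamma/\beta\le1$. Take the numbers $r_i$ from Property 3 with $s'$ in place of $s$, and take $\Omega$, $v^0$ and $v^*$ as in Section 2.

Choose an even $C^\infty$ function $\varphi$ that vanishes on $[-\eta,\eta]$, with $0\le\varphi''\le1$ and $\varphi''=1$ outside $[-2\eta,2\eta]$. Then $|\varphi'(z)-z|\le2\eta$. Define

$$\psi(a,b)=\tfrac12\big(\varphi(a+b)-\varphi(a-b)\big),$$

$$p(x)=\frac\gamma2|x|^2-\beta\Big(r_0t_1+\sum_{i=2}^{N+1}\psi(t_{i-1},t_i)\Big),\qquad \Phi(v,w)=\langle\nabla p(v),w\rangle.$$

The Hessian of $\psi$ has norm at most $1$, and each $t_i$ occurs in at most two terms of the sum. Hence $\nabla p$ is Lipschitz with constant $\gamma+2\beta=L$.

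For $a,b\ge0$ we have $\partial_b\psi\ge a-2\eta$ and $\partial_a\psi\ge-2\eta$. Therefore, on $\Omega$,

$$\langle\nabla p(x),x-v^*\rangle\ge\gamma|x-v^*|^2+\beta\Big(B(t)-s'\sum_i r_i(r_i-t_i)\Big).$$

Property 2, with $\omega=s'\sum_ir_i(r_i-t_i)$, shows that the bracket is nonnegative for small $\eta$. Thus (3) holds.

On the set $U_k$, all terms $\psi(t_{i-1},t_i)$ with $i>k$ vanish at points of $\Omega$ and in a neighbourhood of each such point. The remaining terms depend only on $\sigma_1,\dots,\sigma_k$. The proof of Lemma 1 therefore applies with these truncations of $p$ in place of $F^{(k)}$. We conclude as in Theorem 3. □

Consequently, for methods with feasible queries, potentiality can increase the exponent of convergence by a factor of at most $2+o(1)$ as $\gamma/L\to0$.

## 7. Problems without constraints

It is familiar that extrapolation methods tolerate longer steps when there is no projection. We include one such estimate because, together with Theorem 3, it separates the constrained and unconstrained classes.

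THEOREM 5. *Let a problem in $\mathcal P_1(L,\gamma,R)$ have $\Omega=R^n$ and $s=\gamma/L\le1/100$. Then the process*

$$v^{k+1}=v^k-\frac{11}{20L}F(v^k)-\frac1{2L}\big(F(v^k)-F(v^{k-1})\big),\qquad v^{-1}=v^0,$$

*satisfies $|v^N-v^*|^2\le8(1-1.02s)^NR^2$.*

*Proof.* We use the notation from the proof of Theorem 2. Since $F(v^*)=0$, we have $|g_k|\le|e_k|$. Put $c=11/20$ and $z_k=e_k+g_{k-1}/2$. Then $z_{k+1}=z_k-cg_k$ and $|\delta_{k+1}|\le|cg_k+\delta_k/2|$. Expanding the squares gives

$$|z_{k+1}|^2\le|z_k|^2-2cs|e_k|^2+\tfrac c2|\delta_k|^2-\tfrac c2|g_{k-1}|^2+(c^2-\tfrac c2)|g_k|^2,$$

$$|\delta_{k+1}|^2\le(\tfrac14+\tfrac c2)|\delta_k|^2-\tfrac c2|g_{k-1}|^2+(c^2+\tfrac c2)|g_k|^2.$$

Let $W_k=|z_k|^2+\frac23|\delta_k|^2-\frac5{12}|g_{k-1}|^2$. Adding $2/3$ of the second inequality to the first yields

$$W_{k+1}\le W_k-1.1s|e_k|^2-\tfrac1{24}\big(|\delta_k|^2+|g_{k-1}|^2\big).$$

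By Young's inequality,

$$W_k\le(1+7s)|e_k|^2+\tfrac1{28s}|g_{k-1}|^2+\tfrac23|\delta_k|^2.$$

On the other hand,

$$W_k=\tfrac12|\delta_k-e_k+g_k/3|^2+\tfrac12|e_k|^2+\tfrac43\langle g_k,e_k\rangle-\tfrac29|g_k|^2\ge\tfrac5{18}|e_k|^2.$$

These estimates give $W_{k+1}\le\big(1-1.1s/(1+7s)\big)W_k\le(1-1.02s)W_k$. It remains to note that $W_0\le2R^2$. □

Since $q^2=1-sq>1-s$, this progression is strictly faster than any that can be guaranteed on products of simplices.

## 8. Conclusion

Under the Lipschitz and quadratic sharpness conditions with $\gamma\le L$, and with the dimension unrestricted, the least worst-case error after $N$ calls is exactly $R/\Gamma_N(\gamma/L)$. Process (19) attains it with one evaluation of the gradient-restriction and one projection per step. Randomization, best responses and higher derivatives do not reduce it.

For small $\gamma/L$, the exponent of Antipin's geometric estimate can be improved by the asymptotic factor $\sqrt2$ and no more. Under first-order sharpness, finite convergence costs $2LR/\gamma$ calls up to lower-order terms, and process (5) with variable steps attains this leading term.

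We leave open the exact complexity of the monotone, potential and unconstrained subclasses, and the case $\gamma>L$ of quadratic sharpness.
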